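# Latent Dimension and Geometric Cost of Lifted Autoencoders for Damped Lagrangian Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-preserving Lagrangian reduced models decode configurations from latent configurations alone and obtain velocities by differentiation. We determine what this lifted structure costs in latent dimension. We consider the small free motions of an analytic system with $n$ degrees of freedom on the invariant manifold that continues $r$ linear modes of a stable equilibrium. Suppose the damping at the equilibrium is proportional, $D=\alpha M+\beta K\neq0$ with $\alpha\beta<1$. For generic stiffnesses and potentials, the least latent dimension of a $C^1$ lifted autoencoder reproducing these motions is exactly
$$\min\{n,\ r(r+1)(r+11)/6\}.$$
For large enough $n$, one mode thus needs 4 coordinates and six modes need 119. For such $n$, we also study smaller latent spaces under a bound $\kappa$ on the autoencoder's second derivative. Apart from at most $4r+1$ latent dimensions, the optimal error has order $1$, $\kappa^{-1}$ or $\kappa^{-3/2}$. An arbitrarily small change of the damping can lower the exact dimension to $2r$, but the last two lower bounds persist until $\kappa$ is comparable to the inverse size of the change.

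## I. Introduction

Flexible structures and soft robots have many degrees of freedom (DoF), and controlling them usually starts with a reduced model. Such a model is most useful when it is again a mechanical system. The standard way to achieve this is to restrict the Lagrangian to the tangent bundle of a submanifold of configurations [2], [3]. Reduced-order Lagrangian neural networks (RO-LNNs) learn this submanifold with an autoencoder [4].

Friedl et al. [1] design a tracking controller on the resulting latent model. They call a system *perfectly reducible* when its trajectories lie in the tangent bundle of a decoder's image, and they treat departures from this condition as disturbances. This suggests a question: *if the motions of interest have exactly $r$ DoF, how many latent coordinates make them perfectly reducible?*

The natural test case is a nonlinear normal mode [5], or spectral submanifold [6], [7]. On this invariant manifold, the positions and velocities of $r$ master modes determine all other coordinates. Modal derivatives [8] and quadratic manifolds [9] approximate it with decoders that ignore velocities. Vizzaccaro et al. [10] show that quadratic manifolds lack the invariance of the velocity-dependent construction. In conservative systems, modes confined to a single curve of configurations are likewise known to be special [11]. These works explain why $r$ coordinates fail, but they do not give a number that succeeds.

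Existing dimension theory suggests an answer linear in $r$. The lower bounds for autoencoders in [12], [13] use the intrinsic dimension of the data, which here is $2r$. Generic observables embed a spectral submanifold in $O(r)$ dimensions [14]. However, a lifted encoder sees only the configuration, and this observable is not generic.

In this paper, we show that the configurations swept by proportionally damped modes generically form a singular set. It contains a family of cusps, and the decoder's tangent space must contain the plane of each cusp. This gives an exact cubic count (Sec. III-B) and sharp approximation rates (Sec. III-C). We then treat other damping regimes (Sec. IV) and compute an example (Sec. V). The use of limiting secants goes back to Glaeser [15], and factorization through monomials is in the spirit of Whitney [16]. To our knowledge, the count and the rates are new.

For generic proportionally damped systems near equilibrium, our contributions are *(1)* the exact latent dimension of $r$ modes, *(2)* the optimal trade-off between error and curvature for large $n$, outside two short ranges of latent dimensions, and *(3)* the behavior of these bounds under small changes of the damping.

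## II. Preliminaries

### A. Spectral Submanifolds of Lagrangian Systems

We consider the unforced dynamics
$$M(q)\ddot q+C(q,\dot q)\dot q+D(q)\dot q+\nabla V(q)=0,\qquad q\in\mathbb R^n, \tag{1}$$
where $C$ is the Coriolis matrix of $M$, and $M,D,V$ are real analytic near $0$. The origin is a nondegenerate minimum of $V$. In modal coordinates, $M(0)=I$ and $K=\nabla^2V(0)=\operatorname{diag}(k_1,\dots,k_n)$ with $k_i>0$. Except in Sec. IV, the damping at the equilibrium is *proportional*:
$$D(0)=\alpha I+\beta K,\qquad \alpha,\beta\ge0,\quad \alpha+\beta>0,\quad \alpha\beta<1. \tag{2}$$
The last inequality holds whenever some mode oscillates. The eigenvalues $\lambda_i^\pm$ of mode $i$ are the roots of $P_{k_i}$, where
$$P_k(s)=s^2+\alpha s+k(1+\beta s).$$

Fix $1\le r<n$. Write $q=(x,y)$, where $x\in\mathbb R^r$ collects the master modes, and set $v=\dot x$. We assume the nonresonance condition
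$$P_{k_j}(\mu)\ne0\quad\text{for all } j>r \text{ and all nonempty sums }\mu\text{ of master eigenvalues}, \tag{3}$$
with repetitions allowed.

We use the following theorem [6], [7]. Suppose all eigenvalues of an analytic vector field at an equilibrium have negative real parts. Let $E$ be a spectral subspace such that no eigenvalue outside $E$ is a sum of eigenvalues in $E$. Then there is a locally unique analytic invariant manifold tangent to $E$, and it varies smoothly in analytic families of vector fields.

Under (3), we therefore have a $2r$-dimensional invariant manifold $\mathcal W$ with coordinates $(x,v)$. Its configurations are
$$F(x,v)=(x,h(x,v)),\qquad h(0)=0,\quad dh|_0=0.$$
We write $Z_\delta=F(B_\delta)$, where $B_\delta\subset\mathbb R^{2r}$ is the closed ball of radius $\delta$.

### B. Lifted Autoencoders

An *autoencoder* of latent dimension $d$ is a pair of $C^1$ maps $\rho:\mathbb R^n\to\mathbb R^d$ and $\varphi:\mathbb R^d\to\mathbb R^n$ with $\rho\circ\varphi=\mathrm{id}$. Its projection is $p=\varphi\circ\rho$. As in [1], it acts on states through the lift $(q,\dot q)\mapsto(p(q),dp|_q\dot q)$. The latent model has parameters
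$$\check M=d\varphi^\top M\,d\varphi,\qquad \check D=d\varphi^\top D\,d\varphi,\qquad \check V=V\circ\varphi .$$

The autoencoder is *exact* on a set if $p$ fixes each of its points. Suppose a smooth autoencoder is exact along a solution of (1). Differentiating $p(q(t))=q(t)$ shows that the velocities are reconstructed. Multiplying (1) by $d\varphi^\top$ shows that $\rho(q(t))$ solves the latent equations. Exactness is therefore the condition under which all data terms of the RO-LNN loss can vanish, up to time discretization.

Let $d_\star$ be the least latent dimension of an autoencoder that is exact on $Z_\delta$ for some $\delta>0$.

## III. Latent Dimension of Proportionally Damped Modes

### A. Geometry of the Swept Configurations

The derivative of $F$ at the origin vanishes in all velocity directions. The shape of $Z_\delta$ is thus decided by higher-order monomials, which we group as
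$$u(x,v)=\big((x_i),(v_iv_j)_{i\le j}\big),\qquad w(x,v)=\big((x_iv_j)_{i,j},(v_iv_jv_l)_{i\le j\le l}\big).$$
The numbers of components of $u$ and of $\pi=(u,w)$ are
$$\ell_2=\frac{r(r+3)}2,\qquad \ell_3=\ell_2+r^2+\binom{r+2}3=\frac{r(r+1)(r+11)}6 .$$
The substitution $(x,v)\mapsto(t^2x,tv)$ multiplies $u$ by $t^2$ and $w$ by $t^3$.

Let $\Gamma\in\mathbb R^{(n-r)\times(\ell_3-r)}$ have as columns the Taylor coefficients of $h$ at the monomials $v_iv_j$, $x_iv_j$ and $v_iv_jv_l$. We call $\mathcal W$ *nondegenerate* if $\Gamma$ has full rank, $\min\{n,\ell_3\}-r$.

> **Proposition 1 (Local model).** If $n\ge\ell_3$ and $\mathcal W$ is nondegenerate, there is a smooth diffeomorphism $\Phi$ of $\mathbb R^n$, linear outside a compact set, such that $F=\Phi(\pi,0)$ near the origin.

*Proof sketch.* Every monomial of degree at least two is a product of components of $\pi$. Hence $F$ factors through $\pi$, and nondegeneracy makes the second factor an immersion. The complete proof is in App. A.

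For $r=1$, the model $\pi=(x,v^2,xv,v^3)$ is the open Whitney umbrella studied by Givental [17].

> **Proposition 2 (Rank bound).** Let $p:\mathbb R^n\to\mathbb R^n$ be $C^1$, with $p(F(x,v))-F(x,v)=o(|(x,v)|^3)$. Then $\operatorname{rank}dp|_0\ge r+\operatorname{rank}\Gamma$.

*Proof.* For $\xi,\eta\in\mathbb R^r$, consider the curve
$$\gamma(t)=F(t^2\xi,t\eta)=t^2e+t^3f+O(t^4),$$
where, with all derivatives taken at the origin,
$$e=\big(\xi,\ \tfrac12h_{vv}[\eta,\eta]\big),\qquad f=\big(0,\ h_{xv}[\xi,\eta]+\tfrac16h_{vvv}[\eta,\eta,\eta]\big).$$
Both vectors are limits of scaled secants as $t\downarrow 0$:
$$\frac{\gamma(t)-\gamma(0)}{t^2}\to e,\qquad \frac{\gamma(t)-\gamma(-t)}{2t^3}\to f. \tag{4}$$
Put $J=dp|_0$. For $|q|,|q'|\le s$, the mean value inequality gives
$$|(I-J)(q-q')|\le|p(q)-q|+|p(q')-q'|+|q-q'|\sup_{|z|\le s}\|dp|_z-J\|. \tag{5}$$
Applying (5) to the secants (4) yields $Je=e$ and $Jf=f$.

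Taking $\eta=0$ shows that $J$ fixes $\mathbb R^r\times0$. Taking $\xi=0$ and polarizing shows that it fixes the coefficient vectors of $v_iv_j$ and $v_iv_jv_l$. General $\xi,\eta$ then give those of $x_iv_j$. Together these span a space of dimension $r+\operatorname{rank}\Gamma$. ∎

The coefficients of $h$ are constrained by the dynamics, and (1) has no force cubic in the velocities. Nevertheless, the potential alone can make $\Gamma$ nondegenerate.

> **Proposition 3 (Genericity).** Fix $n,r$, and fix $\alpha,\beta$ as in (2). For almost every $(k_1,\dots,k_n)$, condition (3) holds and the following is true. Whatever the nonconstant terms of $M$ and $D$, the cubic and quartic coefficients of $V$ for which $\mathcal W$ is degenerate form a proper algebraic subset.

*Proof sketch.* A nonmaster mode forced by a monomial in $x$ responds through a resolvent that depends on its stiffness. Partial fractions show that these responses span all quadratics and cubics in $(x,v)$ as the stiffness varies. Each added mode can therefore raise the rank of $\Gamma$ until it is full. The complete proof is in App. B.

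### B. Exact Reduction

> **Theorem 1 (Exact latent dimension).** Assume (2) and (3), and let $\mathcal W$ be nondegenerate, as it is generically by Proposition 3. Then
> $$d_\star=\min\Big\{n,\ \frac{r(r+1)(r+11)}6\Big\}.$$
> The minimum is attained by a $C^\infty$ autoencoder.

*Proof.* The rank of $dp|_0$ is at most $d$, so Proposition 2 gives the lower bound. If $n\le\ell_3$, the identity attains it. Otherwise, take $\varphi=\Phi(\cdot,0)$ from Proposition 1, and let $\rho$ consist of the first $\ell_3$ components of $\Phi^{-1}$. ∎

The lower bound does not use $\rho\circ\varphi=\mathrm{id}$, and it applies to every data set containing $Z_\delta$. In contrast, an autoencoder acting freely on states represents $\mathcal W$ with the $2r$ numbers $(x,v)$.

For smooth networks, even one trajectory can force the full count.

> **Corollary 1 (A single decay).** In the setting of Theorem 1, suppose the $2n$ eigenvalues are linearly independent over $\mathbb Z$. This holds for almost all stiffnesses if $\beta>0$. Consider a trajectory tending to the equilibrium whose $2r$ master eigencoordinates are nonzero in the analytic linearizing chart. Every $C^\infty$ autoencoder that is exact along this trajectory has $d\ge\min\{n,\ell_3\}$.

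The proof is in App. C. Almost every initial state on $\mathcal W$ near the equilibrium gives such a trajectory.

### C. Approximate Reduction

Second derivatives of the autoencoder enter the closed-loop disturbances of [1]. We therefore measure accuracy under a bound on them. Define
$$\varepsilon(d,\kappa)=\inf\ \max_{q\in Z_\delta}|p(q)-q|,$$
where the infimum runs over $C^2$ autoencoders of latent dimension at most $d$ with $\sup\|d^2p\|\le\kappa$.

> **Theorem 2 (Error and curvature).** In the setting of Theorem 1, let $n\ge\ell_3$ and fix a sufficiently small $\delta$. There are $c,C,\kappa_0>0$, depending on the system and on $\delta$, such that for all $\kappa\ge\kappa_0$:
>
> (a) $\varepsilon(d,\kappa)\ge c$ if $d<2r$.
>
> (b) $\varepsilon(d,\kappa)\ge c\kappa^{-1}$ if $d<\ell_2$, and $\varepsilon(d,\kappa)\le C\kappa^{-1}$ if $d\ge4r+1$.
>
> (c) $\varepsilon(d,\kappa)\ge c\kappa^{-3/2}$ if $d<\ell_3$, and $\varepsilon(d,\kappa)\le C\kappa^{-3/2}$ if $d\ge\ell_2+2r$.
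>
> (d) $\varepsilon(d,\kappa)=0$ if $d\ge\ell_3$.

*Proof sketch.* The projection is nearly affine on a ball of radius $c/\kappa$. Inside this ball, the cusps $\gamma$ have length of order $\kappa^{-1}$ and opening of order $\kappa^{-3/2}$. The upper bounds come from smoothing graph representations of the model $\pi$. The complete proof is in App. D.

The rate is thus exactly $\kappa^{-1}$ for $4r+1\le d<\ell_2$, a nonempty range when $r\ge6$. It is exactly $\kappa^{-3/2}$ for $\ell_2+2r\le d<\ell_3$, a nonempty range when $r\ge2$.

> **Remark 1.** The proof of (b) also gives an exact Lipschitz decoder with at most $4r+1$ coordinates. The cubic count is therefore the cost of a continuous derivative, which the lifted model uses to define its velocities and mass matrix.

## IV. Non-proportionally Damped and Undamped Systems

Proportional damping keeps the mode shapes real, which is why $F$ is singular. We now replace $D(q)$ by $D(q)+\Delta$, where $\Delta$ is a small constant symmetric matrix. Only finitely many sums in (3) can come near the spectrum, so $\mathcal W$ persists as a graph over $(x,v)$.

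> **Proposition 4 (Nearly proportional damping).** In the setting of Theorem 2, suppose that no master mode is critically damped.
>
> (a) There are arbitrarily small $\Delta$ for which $d_\star=2r$.
>
> (b) There is $c'>0$ such that, for all small $\Delta$, the lower bounds in Theorem 2(b) and (c) hold for the perturbed system whenever $1\le\kappa\le c'/\|\Delta\|$. The radius $\delta$ and the constants are independent of $\Delta$.

The proof is in App. E. Part (b) shows that exactness on this fixed range of amplitudes, with fewer than $\ell_3$ coordinates, requires curvature at least $c'/\|\Delta\|$.

Without damping, time reversal removes the odd monomials $w$.

> **Proposition 5 (No damping).** Let $D\equiv0$. Suppose (1) has an analytic invariant manifold over $(x,v)$, tangent to the master modes, with $h$ even in $v$. If the coefficients of the monomials $v_iv_j$ in $h$ are linearly independent, then $d_\star=r(r+3)/2$.

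*Proof.* Here $\operatorname{rank}\Gamma=\ell_2-r$. The proof of Proposition 2 uses only the expansion of $h$, so $d_\star\ge\ell_2$. Every monomial of $h$ is a product of components of $u$. The construction of App. A, with $u$ in place of $\pi$, therefore gives an exact autoencoder of dimension $\ell_2$. ∎

For $r=1$, the Lyapunov subcenter theorem [18] supplies such a manifold when no $\sqrt{k_j/k_1}$ with $j>1$ is an integer. For $r\ge2$, its existence is an assumption.

Under the respective hypotheses and for large $n$, the three regimes give the following values of $d_\star$.

| Number of modes $r$ | 1 | 2 | 3 | 6 | 10 |
|---|---|---|---|---|---|
| Perturbed damping (Prop. 4(a)) | 2 | 4 | 6 | 12 | 20 |
| No damping (Prop. 5) | 2 | 5 | 9 | 27 | 65 |
| Proportional damping (Thm. 1) | 4 | 13 | 28 | 119 | 385 |

## V. Analytical Validation

We exhibit a single mode that admits no exact reduction. Take $n=4$, $r=1$, $M=I$, $D=2I$ and
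$$V=x^2+2y_1^2+4y_2^2+3y_3^2-8x^2(y_1+y_2)-120x^3y_3 .$$
All eigenvalues are distinct with real part $-1$, so (3) holds. Let $L=v\partial_x-2(x+v)\partial_v$. Up to terms of degree four and higher, the invariance equations read
$$(L^2+2L+4)h_1=8x^2,\quad (L^2+2L+8)h_2=8x^2,\quad (L^2+2L+6)h_3=120x^3 .$$
To the same order, their solutions are
$$h_1=4x^2+4xv+v^2,\qquad h_2=2x^2+xv,\qquad h_3=32x^3+36x^2v+15xv^2+2v^3 .$$
The coefficients of $v^2$, $xv$ and $v^3$ form
$$\Gamma=\begin{pmatrix}1&4&0\\0&1&0\\0&0&2\end{pmatrix}.$$
Hence $d_\star=4$. The motion on $\mathcal W$ obeys one scalar second-order equation, yet an exact RO-LNN must keep all four coordinates.

## VI. Discussion

The lifted embedding guarantees a Lagrangian latent model, and we have computed its cost on damped nonlinear modes. For generic proportionally damped systems with many DoF, the exact latent dimension is cubic in the number of modes. Below that dimension, the error can approach zero only if the autoencoder's second derivatives grow without bound.

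The results have several limits. They concern free motions near an equilibrium, and general control inputs may require more coordinates. The constants in Theorem 2 can be small for weak coupling or light damping, so small latent spaces may still be accurate in practice. The upper bounds allow arbitrary smooth maps rather than a fixed network architecture. We have not treated systems whose symmetries make $\Gamma$ degenerate. The sharp rates for $2r\le d\le4r$ and $\ell_2\le d<\ell_2+2r$ also remain open.

## Appendix

Throughout, $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

### A. Proof of Proposition 1 — The Local Model

Consider a monomial in $(x,v)$ of degree $m\ge2$. If its degree in $v$ is one, it is some $x_iv_j$ times a monomial in $x$. If that degree is at least two, its velocity part is a product of quadratics and cubics. In every case, the monomial is a product of at least $m/3$ components of $\pi$.

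Choose one such factorization for each monomial. This gives a power series $H$ with $h=H\circ\pi$. If the series of $h$ converges absolutely on the closed polydisc of radius $R\le1$, then $H$ converges absolutely on that of radius $R^3$.

Hence $F=G\circ\pi$, where $G=(x,H)$ is analytic and $dG|_0=\operatorname{diag}(I_r,\Gamma)$ is injective. Adding complementary linear variables extends $G$ to a local diffeomorphism $A+Q$ of $\mathbb R^n$, with $A$ linear and invertible and $Q(z)=O(|z|^2)$. Set
$$\Phi(z)=Az+\chi(|z|/s)Q(z).$$
The second term has Lipschitz constant $O(s)$, so $\Phi$ is a global diffeomorphism for small $s$. ∎

### B. Proof of Proposition 3 — Genericity

*1) Generic spectra.* Discard the at most two values of each $k_i$ for which $\lambda_i^+=\lambda_i^-$. On each remaining interval, label the roots analytically. With $g=1-\alpha\beta>0$, they can be written as
$$\lambda_i^\pm=-\tfrac\alpha2\pm\theta_i\quad(\beta=0),\qquad 1+\beta\lambda_i^+=\theta_i,\quad 1+\beta\lambda_i^-=g/\theta_i\quad(\beta>0). \tag{6}$$
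Each $\theta_i$ is an injective analytic function of $k_i$. A nonzero Laurent polynomial cannot vanish on a product of infinite sets. Its value at $\theta$ is therefore nonzero for almost all stiffnesses.

For any $\mu$, the affine function $k\mapsto P_k(\mu)$ is not identically zero, because $\alpha\beta\ne1$. Given the master stiffnesses, (3) thus excludes only countably many values of each other stiffness.

For multi-indices $a\le m$ in $\mathbb N^r$ with $|m|\in\{2,3\}$, put
$$\mu_{m,a}=\sum_i\big(a_i\lambda_i^++(m_i-a_i)\lambda_i^-\big).$$
We claim that, for almost all master stiffnesses and each $m$, the functions $k\mapsto P_k(\mu_{m,a})$ are pairwise nonproportional. For $\mu=\mu_{m,a}$ and $\mu'=\mu_{m,a'}$ with $a\ne a'$, the determinant of their coefficients is
$$(\mu-\mu')(\mu+\mu'+\alpha+\beta\mu\mu').$$
By (6), the first factor is a nonzero Laurent polynomial. If $\beta=0$, the second has constant term $(1-|m|)\alpha\ne0$. If $\beta>0$, it equals $\beta^{-1}[(1+\beta\mu)(1+\beta\mu')-g]$, where
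$$1+\beta\mu=1-|m|+\sum_i\big(a_i\theta_i+(m_i-a_i)g/\theta_i\big).$$
This has at least two terms, so it is not a unit of the Laurent polynomial ring. Its product with $1+\beta\mu'$ therefore cannot equal $g$, and the claim follows.

*2) The responses span.* Fix such master stiffnesses. Let $L$ denote differentiation along the linear master dynamics. Let $\mathcal P$ be the span of the monomials of degrees two and three in $(x,v)$, and let $\mathcal P_x$ be the span of those in $x$ alone.

Suppose a linear functional $\psi$ on $\mathcal P$ annihilates $P_k(L)^{-1}\mathcal P_x$ for infinitely many $k$. We show that $\psi=0$.

After complexifying, write $x_i=z_i^++z_i^-$ with $Lz_i^\pm=\lambda_i^\pm z_i^\pm$. Both summands are nonzero, since $Lx_i=v_i$ is not a multiple of $x_i$. The monomials $z_{m,a}=(z^+)^a(z^-)^{m-a}$ form an eigenbasis of $\mathcal P$, and
$$\psi\big(P_k(L)^{-1}x^m\big)=\sum_{a\le m}\binom ma\frac{\psi(z_{m,a})}{P_k(\mu_{m,a})}.$$
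This rational function of $k$ has infinitely many zeros, so it vanishes identically. By Step 1, the denominators have distinct roots, except that one may be constant. Their reciprocals are thus linearly independent. Hence every $\psi(z_{m,a})$ is zero.

*3) A nondegenerate system.* Take $M$ and $D$ constant, and
$$V=\tfrac12q^\top Kq-\sum_{j>r}q_jf_j(x),\qquad f_j\in\mathcal P_x .$$
On $\mathcal W$, the nonlinear forces on the master modes have order at least three. They affect the time derivatives of $h$ only at order four and higher. The terms of degree at most three in the component $h_j$ representing $q_j$ are therefore $P_{k_j}(L)^{-1}f_j$.

The corresponding row of $\Gamma$ is the image of this polynomial under a fixed surjection $\mathcal P\to\mathbb R^{\ell_3-r}$. Choose the rows successively. If the earlier rows do not span $\mathbb R^{\ell_3-r}$, take a nonzero functional annihilating them. By Step 2, for all but finitely many $k_j$, some $f_j$ gives a row that it does not annihilate.

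At each stage, the successful stiffnesses form an open subset of the domain of these resolvents. Induction and Fubini's theorem give, for almost all stiffnesses, a potential $V_2+V_3+V_4$ for which $\Gamma$ has full rank. Here subscripts denote degrees.

*4) General $M$ and $D$.* Fix these stiffnesses. At degrees $m=2,3$, the invariance equation has the form $P_{k_j}(L)h_j^{(m)}=R_j^{(m)}$. The right side is polynomial in the lower-order terms of $h$ and in the quadratic and cubic coefficients of the vector field. Thus $\Gamma$ is polynomial in the linear and quadratic coefficients of $M,D$ and the cubic and quartic coefficients of $V$. Degeneracy is consequently an algebraic condition.

Given any $M,D$, consider the potential $V_2+\tau^{-1}V_3+\tau^{-2}V_4$. The substitution $q=\tau\tilde q$ only rescales the columns of $\Gamma$. It produces the system with mass $M(\tau\tilde q)$, damping $D(\tau\tilde q)$ and potential $V_2+V_3+V_4$. As $\tau\to0$, its matrix $\Gamma$ tends to that of Step 3. It has full rank for small $\tau$, so the algebraic subset is proper. ∎

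### C. Proof of Corollary 1 — A Single Decay

For $\beta>0$, (6) turns each nontrivial integer combination of the eigenvalues into a nonzero Laurent polynomial. There are countably many combinations, so independence holds for almost all stiffnesses.

Poincaré's theorem [19] states that an analytic vector field with nonresonant eigenvalues in the open left half-plane is analytically linearizable. In the linearizing chart, $\mathcal W$ is the master subspace, by uniqueness. Let $b_m$ be the Taylor coefficients of the reconstruction error $p(q)-q$ in the complex eigencoordinates $\zeta$ of this chart.

Shift time so that the trajectory stays in the chart. For every $R$, Taylor's theorem gives
$$0=\sum_{\operatorname{Re}\langle m,\lambda\rangle\ge-R}b_m\,\zeta(0)^m\,e^{\langle m,\lambda\rangle t}+o(e^{-Rt})\qquad(t\to\infty).$$
The sum is finite and its exponents are distinct. Each of its coefficients must therefore vanish, as one sees by averaging the terms of largest real part against their frequencies and continuing downwards.

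Hence $b_m=0$ whenever $m$ involves only master coordinates. So $p\circ F-F$ vanishes to infinite order at the origin, and Proposition 2 applies. ∎

### D. Proof of Theorem 2 — Error and Curvature

Choose $\delta$ so that Proposition 1 holds on $B_\delta$. The maps $\Phi$ and $\Phi^{-1}$ have bounded first and second derivatives, so the autoencoder of Theorem 1 proves (d).

*1) Lower bounds.* Part (a) is the argument of [12, Thm. 1]. For $d<2r$, the Borsuk–Ulam theorem gives $z\in\partial B_\delta$ with $\rho(F(z))=\rho(F(-z))$. The error is then at least $\frac12\min_{\partial B_\delta}|F(z)-F(-z)|$. This is positive because $\pi$, and hence $F$, is injective.

The vectors $e$ in (4) span a space of dimension $\ell_2$. Together with the vectors $f$, they span a space of dimension $\ell_3$. For $j\in\{2,3\}$, choose a basis of the $\ell_j$-dimensional space among these vectors. Let $S(t)$ have the corresponding scaled secants as its columns. For all small $t$, its least singular value is at least some $c_0>0$.

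Consider an admissible autoencoder with $d<\ell_j$ and error $\varepsilon$. Then $JS(t)$ has a unit null vector, so $\|(I-J)S(t)\|\ge c_0$. All secant endpoints have norm $O(t^2)$. Inequality (5) thus gives
$$c_0\le C(\varepsilon t^{-j}+\kappa t^2). \tag{7}$$
Taking $t=c_1\kappa^{-1/2}$, with $c_1$ small, yields $\varepsilon\ge c\kappa^{-j/2}$ for all $\kappa\ge1$.

*2) Reduction to the model.* It suffices to construct autoencoders $(\rho_0,\varphi_0)$ for $Y=\pi(B_\delta)\subset\mathbb R^{\ell_3}$. We will use a fixed linear encoder and, for $0<\sigma\le1$, a decoder with
$$\|d\varphi_0\|\le C,\qquad\|d^2\varphi_0\|\le C/\sigma. \tag{8}$$
Composing with the autoencoder of Theorem 1 changes errors by at most a constant factor and gives $\|d^2p\|\le C'/\sigma$. We then set $\sigma=C'/\kappa$. By (d), we may assume that the required latent dimension is below $\ell_3$.

We use Whitney's projection argument. Let $\Sigma$ be a compact semialgebraic subset of the unit sphere of $\mathbb R^N$, with $\dim\Sigma<j\le N$. Each point of $\Sigma$ is annihilated by a codimension-$j$ set of linear maps to $\mathbb R^j$. Counting dimensions gives a surjective linear map with no zero on $\Sigma$.

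*3) Upper bound in (b).* The closure of the set of unit secants of $Y$ is semialgebraic of dimension at most $4r$. Hence there is a surjective linear map $\rho_0$ to $\mathbb R^{4r+1}$ with $|\rho_0(z-z')|\ge c|z-z'|$ for $z,z'\in Y$.

Thus $Y$ is the graph of a Lipschitz function over $\rho_0(Y)$, with values in $\ker\rho_0$. Extend this function componentwise to a Lipschitz function on $\mathbb R^{4r+1}$, and mollify it at scale $\sigma$. The resulting graph decoder satisfies (8) and has error $O(\sigma)$.

*4) Upper bound in (c).* By the scaling of $u$ and $w$, every direction $w/|w|$ occurs at a point with $|u|=1$. The closure $\Sigma$ of these directions therefore has dimension at most $2r-1$. Choose a surjective linear map $\Lambda$ to $\mathbb R^{2r}$ with no zero on $\Sigma$, and let $R$ be a right inverse.

We first construct a matrix $T(u)$, smooth and homogeneous of degree zero for $u\ne0$, such that
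$$w(x,v)=T(u(x,v))\,\Lambda w(x,v)\qquad\text{for }(x,v)\ne0. \tag{9}$$
Fix a unit vector $u_0=u(x_0,v_0)$ and define a matrix $N(u)$ near $u_0$ as follows.

- If $v_0=0$, write $w=N(u)v$ with $N$ linear in $u$. For $\eta\ne0$, the vector $N(u_0)\eta=\lim_{t\downarrow0}w(x_0,t\eta)/t$ is nonzero, and its direction lies in $\Sigma$.
- If $v_{0,i}\ne0$ for some $i$, then $v_iw$ is even in $v$. It is therefore a polynomial column $N(u)$, and $N(u_0)$ is a nonzero multiple of a point of $\Sigma$.

In both cases, $\Lambda N(u)$ is injective near $u_0$, and $w(x,v)\in\operatorname{im}N(u(x,v))$ there. Hence $N(\Lambda N)^+$ satisfies (9) locally, where $+$ denotes the pseudoinverse. The unit vectors in the image of $u$ form a compact set. A partition of unity on the sphere, followed by homogeneous extension, gives $T$.

We have $|w|\le C|u|^{3/2}$ on $Y$, so $|\Lambda w|\le C_1|u|$ there for some $C_1>0$. Define $\rho_0(u,w)=(u,\Lambda w)$ and
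$$\varphi_0(u,\zeta)=\Big(u,\ R\zeta+\big(1-\chi(|u|/\sigma)\big)\,\chi\Big(\frac{|\zeta|}{C_1|u|}\Big)(I-R\Lambda)T(u)\zeta\Big),$$
where the last term is zero for $|u|\le\sigma$. Then $\rho_0\circ\varphi_0=\mathrm{id}$.

Without its first cutoff, the last term is smooth away from the origin and homogeneous of degree one. Its derivatives of order $i$ are $O(|u|^{1-i})$ on its support. The derivatives of the first cutoff are $O(\sigma^{-i})$ and are supported where $\sigma\le|u|\le2\sigma$. This proves (8).

By (9), the error on $Y$ vanishes where $|u|\ge2\sigma$. Elsewhere it is at most $C|w|=O(\sigma^{3/2})$. The latent dimension is $\ell_2+2r$, as required. ∎

### E. Proof of Proposition 4 — Nearly Proportional Damping

*(a)* Set $\Delta_{i,r+i}=\Delta_{r+i,i}=\tau$ for $i\le r$, and set all other entries to zero. The linear dynamics then couple master mode $i$ only to mode $r+i$. In this block, each of the two perturbed master eigenvalues $\lambda$ has mode shape
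$$\big(1,\ -\tau\lambda/P_{k_{r+i}}(\lambda)\big).$$
At $\tau=0$, we have $P_{k_{r+i}}(\lambda_i^\pm)=(k_{r+i}-k_i)(1+\beta\lambda_i^\pm)$, which is nonzero by (3). The map $\lambda\mapsto\lambda/(1+\beta\lambda)$ is injective, and $\lambda_i^+\ne\lambda_i^-$. The two shapes are therefore independent for small $\tau\ne0$.

It follows that the perturbed configuration map $F_\Delta$ is an immersion at the origin. Differentiating $p\circ F_\Delta=F_\Delta$ gives $d_\star\ge2r$. The construction of App. A with $G=F_\Delta$ gives equality.

*(b)* Smooth dependence on parameters and $F_\Delta(0)=0$ give
$$|F_\Delta(x,v)-F(x,v)|\le C\|\Delta\|\,|(x,v)|$$
on a fixed small ball. The endpoints in (4) thus move by $O(\|\Delta\|t)$, and $S(t)$ changes by $O(\|\Delta\|t^{-2})$.

Suppose $\|\Delta\|\le c_2t^2$ with $c_2$ small. Then the endpoints remain $O(t^2)$, and the least singular value of $S(t)$ remains at least $c_0/2$. So (7) holds with uniform constants. For $t=c_1\kappa^{-1/2}$, the restriction on $\Delta$ reads $\kappa\le c_1^2c_2/\|\Delta\|$. ∎
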